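# Canonical Tokenizations Are the Cheapest Ones under the Right Price List

Claude

*Autonomous unpublished manuscript*

## Abstract

Under canonical generation, two users who receive the same text from a large language model pay the same price. Yet that text may have cheaper tokenizations that are never offered to them. We ask whether tokens can be priced so that the canonical tokenization is always the cheapest. For Byte-Pair Encoding (BPE), we give an explicit price list that achieves this on every string in which no substring appears three times in a row. On all such strings, therefore, every BPE tokenizer *is* a Unigram tokenizer. A single list works for all strings if and only if the tokenizer never merges a token with itself. The conversion is costly in precision: for $m$ merge rules and tokens of bounded length, handling a $1-\varepsilon$ fraction of strings of length at most $n$ takes $m^{1-\Theta(\varepsilon/n)}$ bits per price in the worst case. Finally, we discount prices geometrically along the text. Any discount, however slight, removes all exceptions for BPE, whereas Wordpiece has a sharp threshold, which we determine.

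## 1 Introduction

Suppose a provider of a large language model (LLM) has adopted canonical generation, so that each text it returns has one possible bill. Lena receives the word

> *"Thinging"*

and pays for three tokens, `T|hing|ing`. Browsing the vocabulary, she finds that `Th|inging` spells the same word with two.¹ She asks the provider for a guarantee that no other tokenization of her text would have cost less. The provider cannot change its tokenizer without retraining the model, but it can change the price of each token. Can it give her that guarantee?

Chatzi et al. (2025) showed that LLMs generate identical strings with different tokenizations, and hence at different prices, and they proposed canonical generation as a remedy. Their method rests on a theorem: BPE, Unigram and Wordpiece are all *non-recovering*, meaning that a non-canonical sequence never becomes canonical when extended. They remark that this is surprising for three such different algorithms.

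Lena's question bears on that remark. Unigram picks the tokenization that minimizes a sum of token costs, and every part of a cheapest sequence is itself cheapest. BPE and Wordpiece follow greedy procedures with no such objective in their definition. We show that they have one nonetheless.

1. One price list, computed in a single pass over the merge rules, makes the BPE tokenization the unique cheapest on every string without a triple repeat (Theorem 1). We characterize the BPE tokenizers for which all strings can be handled (Theorem 2).
2. We determine how many bits such prices need in the worst case, up to the constant in the exponent, when a fraction of the strings may be given up (Theorem 3).
3. If a token that starts after $p$ characters has its price multiplied by $\gamma^p$, then BPE is an exact price minimizer on *all* strings for every $\gamma<1$ (Theorem 4). All Wordpiece tokenizers with tokens of at most $L$ characters are price minimizers if and only if $\gamma+\dots+\gamma^{L-1}<1$ (Theorem 5).

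Minimizing a price is strictly stronger than being non-recovering. It also implies that repairing non-canonical pieces of a sequence terminates, in whatever order the repairs are made.

**Further related work.** The closest work is by Minixhofer et al. (2024, 2026). The first paper fits Unigram scores to three BPE tokenizers and reports agreement on 99.7–99.8% of sampled pretokens. The second shows, with an example on the string `baaa`, that Unigram cannot always be exact. It then proves that all prefix-consistent tokenizers can be expressed by adding to each score an inner product between token features and context features, of dimension equal to the vocabulary size. Theorem 1 shows that triple repeats are the only obstruction for BPE. Theorems 4 and 5 show that, for BPE and Wordpiece, dimension one suffices, with a context feature that depends only on the length of the context.

Berglund and van der Merwe (2023) and Vieira et al. (2025) established that canonicity under BPE can be checked on adjacent tokens, and our Lemma 9 is a variant of this fact. Zouhar et al. (2023) treat BPE *training* as an optimization problem, whereas we study the encoder. Artola Velasco et al. (2025) show that pricing by characters is the only additive way to remove the incentive to misreport tokenizations, when any tokenization may be generated.

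We also borrow several ideas. Encoding priorities by geometric weights is folklore. Whether a consistent system of paths consists of shortest paths has been studied for graphs by Bodwin (2019) and Cizma and Linial (2022). Our upper bound on precision adapts the bit-deletion argument of Valiant (1977). Our lower bound combines the binary-search argument of Ergün et al. (2000) with random search trees (Seidel and Aragon, 1996).

¹ This example, for the GPT-2 tokenizer, is taken from Vieira et al. (2025).

## 2 Preliminaries

**Tokenizers.** Let $\Sigma$ be a finite alphabet. A vocabulary $V\supseteq\Sigma$ is a finite set of non-empty strings, called tokens. We write $|t|$ for the number of characters of a token $t$, and $L$ for the largest such number. A tokenization of a string $\sigma$ is a token sequence $\mathbf s=s_1\mid\dots\mid s_r$ whose concatenation is $\sigma$. A tokenizer selects one tokenization $\mathrm{enc}(\sigma)$ of each string, called canonical.

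A *BPE* tokenizer (Sennrich et al., 2016) has $m$ rules and vocabulary $\Sigma\cup\{t_1,\dots,t_m\}$. Rule $k$ merges $x_k\mid y_k$ into the new token $t_k=x_ky_k$, where $x_k,y_k\in\Sigma\cup\{t_1,\dots,t_{k-1}\}$. The encoder starts from single characters and makes $m$ passes. Pass $k$ scans from left to right and applies rule $k$ wherever it can. A rule is *useful* if it is applied on some string, as all rules learned from a corpus are. Rule $k$ is a *self-merge* if $x_k=y_k$.

A *Unigram* tokenizer (Kudo, 2018) gives each token a probability and returns a tokenization with the largest product of probabilities. A *Wordpiece* tokenizer (Song et al., 2021) repeatedly takes the longest token that is a prefix of the remaining string. We treat word-boundary markers as ordinary characters.

**Ties.** Two occurrences of a BPE rule overlap only if the rule is a self-merge and the sequence contains $x_k\mid x_k\mid x_k$. We call a string *tie-free* if, for every self-merge $k$, this pattern is absent when pass $k$ begins. A string with no non-empty substring of the form $uuu$ is tie-free for every BPE tokenizer.

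**Price lists.** A price list is a function $c:V\to\mathbb R_{>0}$. Given a discount factor $\gamma\in(0,1]$, define
$$
\mathrm{price}(\mathbf s)=\sum_{i=1}^r\gamma^{p_i}\,c(s_i),\qquad p_i=|s_1|+\dots+|s_{i-1}|.
$$

**Definition 1.** A price list *supports* a string $\sigma$ at discount $\gamma$ if $\mathrm{enc}(\sigma)$ is strictly cheaper than every other tokenization of $\sigma$. If no discount is mentioned, then $\gamma=1$.

Strictness is essential, because the pay-per-character list $\chi(t)=1+\gamma+\dots+\gamma^{|t|-1}$ gives all tokenizations of a string the same price.

For $\gamma=1$ and $|V|\ge 2$, price lists and Unigram tokenizers are equivalent. Given probabilities, take their negative logarithms as prices. Given prices, take the probabilities $e^{-\beta c(t)}$, with $\beta>0$ chosen so that they sum to one.

## 3 Can the Canonical Tokenization Be Made the Cheapest?

For BPE it can, unless the string contains a tie. Algorithm 1 charges a base price $\alpha$ per character and grants a rebate $w_k$ for each use of rule $k$ in building a token.

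> **Algorithm 1: A price list from merge rules**
>
> **Require:** rebates $w_1,\dots,w_m>0$, base price $\alpha>\max_k w_k$, discount $\gamma$
>
> 1. Set $c(a)\leftarrow\alpha$ for all $a\in\Sigma$.
> 2. For $k=1,\dots,m$, set $c(t_k)\leftarrow c(x_k)+\gamma^{|x_k|}\,(c(y_k)-w_k)$.
> 3. Return $c$.

**Theorem 1.** *For any BPE tokenizer, Algorithm 1 with $\gamma=1$, $\alpha=3^m$ and $w_k=3^{m-k}$ returns a price list that supports every tie-free string. Hence, some Unigram tokenizer with the same vocabulary agrees with the BPE tokenizer on all tie-free strings.*

*Moreover, on any string, each cheapest tokenization is an output of BPE when each pass may merge occurrences of its rule in any order until none remains.*

For example, take the rules `b|c`, `a|b`, `c|d`, in this order. A character costs 27, and the tokens `bc`, `ab`, `cd` cost 45, 51, 53. The canonical tokenization `a|bc|d` costs 99, while the shorter `ab|cd` costs 104.

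The proof, in Appendix A, is an exchange argument. If a tokenization skips a merge of rule $k$, we force that merge and undo whatever stands in its way. However long the string is, this undoes at most two uses of each later rule, and $w_k>2\sum_{j>k}w_j$.

The exception for ties cannot be dropped. With the rules `a|a` and `b|a`, any list that supports `ba` makes `ba|aa` cheaper than the canonical `b|aa|a` (Minixhofer et al., 2026). The next theorem, also proved in Appendix A, shows that every useful self-merge causes some failure.

**Theorem 2.** *A BPE tokenizer has a price list that supports all strings if and only if it has no useful self-merge.*

The prices in Theorem 1 have $\Theta(m)$ bits. One might hope that far fewer bits suffice if the strings are short and a few errors are tolerated. Call a price list *$b$-bit* if its prices are integers no larger than $2^b$.

**Theorem 3.** *Let $\varepsilon\in[0,1/2]$.*

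*(a) Take any BPE tokenizer with $m\ge2$ rules and any distribution over tie-free strings of at most $n$ characters. Some $b$-bit price list supports a random string with probability at least $1-\varepsilon$, where*
$$
b\le 8\,m^{1-\varepsilon/(nL)}+\log_2L .
$$

*(b) For every even $m\ge4$ and every $n\ge9$, there is a BPE tokenizer with $m$ rules, $L=2$ and no self-merge, and a distribution over strings of at most $n$ characters, with the following property. Every $b$-bit price list that supports a random string with probability at least $1-\varepsilon$ has*
$$
b\ge (m/2)^{1-48\varepsilon/n}-2 .
$$

The proof is in Appendix B. Taking $\varepsilon=0$ shows that the precision of Theorem 1 is optimal up to a constant factor, at least for bounded $L$. Even with 1% of errors on nine-character strings, the worst case needs $\Omega(m^{0.94})$ bits per price. In contrast, BPE stores the priority of a rule in $\lceil\log_2m\rceil$ bits.

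## 4 Removing the Exceptions through Discounting

BPE resolves a tie by merging on the left, and an undiscounted price cannot tell left from right. A discount supplies exactly this information.

### 4.1 Any Discount Suffices for BPE

**Theorem 4.** *Take any BPE tokenizer and any $\gamma\in(0,1)$, and let $B=1+2\gamma^{-L}/(1-\gamma)$. Algorithm 1 with $\alpha=B^m$ and $w_k=B^{m-k}$ returns a price list that supports every string at discount $\gamma$.*

The proof is in Appendix A. Together with Theorem 2, this settles which discounts in $(0,1]$ are feasible for each BPE tokenizer. The feasible set is $(0,1)$ if there is a useful self-merge, and $(0,1]$ otherwise.

### 4.2 Wordpiece Has a Sharp Discount Threshold

Wordpiece favors the left far more strongly, and a slight discount is no longer enough.

**Theorem 5.** *Let $L\ge2$ and $\gamma\in(0,1]$.*

*(a) If $\gamma+\dots+\gamma^{L-1}<1$, the pay-per-token list $c\equiv1$ supports every string at discount $\gamma$, for every Wordpiece tokenizer with tokens of at most $L$ characters.*

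*(b) Otherwise, there is such a tokenizer, with two characters and $2L$ tokens, for which no price list supports every string at discount $\gamma$.*

The proof is in Appendix C. The threshold is $1$ for $L=2$ and $(\sqrt5-1)/2$ for $L=3$, and it decreases to $1/2$. Thus, a discount is feasible for all Wordpiece tokenizers exactly when $\gamma\le1/2$.

### 4.3 Local Repairs Always Terminate

A *repair* replaces a non-canonical block of consecutive tokens by the canonical tokenization of the string it spells.

**Corollary 6.** *Suppose a price list supports every string at some discount. Then every block of a canonical sequence is canonical, so the tokenizer is non-recovering, and every sequence of repairs is finite. For BPE, repairing blocks of at most two tokens, in any order and for as long as possible, ends at the canonical tokenization.*

This gives one reason for the three cases of the theorem of Chatzi et al. (2025). It applies to BPE by Theorem 4, to Wordpiece by Theorem 5, and to Unigram whenever the most likely tokenizations are unique. Termination, however, does not follow from being non-recovering.

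**Proposition 7.** *There is a tokenizer for which every block of a canonical sequence is canonical, but repairs of adjacent pairs can cycle forever. No price list supports all its strings at any discount.*

Both proofs are in Appendix D.

## 5 Discussion and Future Work

**Pricing.** Adding a charge per character does not change which tokenization is cheapest, so our lists can be used as an arbitrarily small correction to pay-per-character pricing. They can also be reversed. If $c$ supports a string and $A$ is large, then $A\chi-c$ is a price list under which its canonical tokenization is strictly the most expensive. A provider using canonical generation would then lose revenue by misreporting the tokenization. We do not claim that either list reflects computational cost.

**Methodology.** Our results are theoretical, and Theorem 3(b) concerns the worst case. We have not measured the precision that deployed vocabularies need, or the frequency of ties, which do occur in runs of spaces, digits and punctuation. Under pretokenization, our results apply within each pretoken. They do not cover merge lists in which a rule takes priority over the rules that build its parts. The best constant in the exponent of Theorem 3, and its dependence on $L$, remain open.

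## 6 Conclusions

Every BPE tokenizer returns the cheapest tokenization under an explicit price list, and so coincides with a Unigram tokenizer, on all strings without a triple repeat. What can keep Unigram from reproducing BPE is ties and numerical precision, and we have characterized the first and quantified the second. With a geometric discount, both BPE and Wordpiece become exact price minimizers on all strings.

## References

- A. Artola Velasco, S. Tsirtsis, N. Okati, and M. Gomez-Rodriguez. Is your LLM overcharging you? Tokenization, transparency, and incentives. arXiv:2505.21627, 2025.
- M. Berglund and B. van der Merwe. Formalizing BPE tokenization. arXiv:2309.08715, 2023.
- G. Bodwin. On the structure of unique shortest paths in graphs. *SODA*, 2019.
- I. Chatzi, N. Corvelo Benz, S. Tsirtsis, and M. Gomez-Rodriguez. Tokenization multiplicity leads to arbitrary price variation in LLM-as-a-service. arXiv:2506.06446, 2025.
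- D. Cizma and N. Linial. Geodesic geometry on graphs. *Discrete & Computational Geometry*, 2022.
- F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 2000.
- T. Kudo. Subword regularization: Improving neural network translation models with multiple subword candidates. *ACL*, 2018.
- B. Minixhofer, E. M. Ponti, and I. Vulić. Zero-shot tokenizer transfer. arXiv:2405.07883, 2024.
- B. Minixhofer, C. Meister, O. Goldman, A. Korhonen, and E. M. Ponti. Implicit neural tokenizers. arXiv:2612.26601, 2026.
- A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont*, 1962.
- R. Seidel and C. Aragon. Randomized search trees. *Algorithmica*, 1996.
- R. Sennrich, B. Haddow, and A. Birch. Neural machine translation of rare words with subword units. *ACL*, 2016.
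- X. Song, A. Salcianu, Y. Song, D. Dopson, and D. Zhou. Fast WordPiece tokenization. *EMNLP*, 2021.
- L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
- T. Vieira et al. Language models over canonical byte-pair encodings. arXiv:2506.07956, 2025.
- V. Zouhar et al. A formal perspective on byte-pair encoding. *Findings of ACL*, 2023.

## A Proofs of Theorems 1, 2 and 4

### A.1 Prices are sums over merges

Fix a BPE tokenizer. Splitting each $t_k$ into $x_k\mid y_k$ recursively turns any tokenization $\mathbf s$ of $\sigma$ into an ordered binary forest. Its roots are the tokens of $\mathbf s$, and its leaves are the characters of $\sigma$.

A node labeled $t_k$ has *index* $k$, and a leaf has index $0$. Indices strictly increase along every upward path. The *cut* of an internal node is the number of characters of $\sigma$ to the left of its right child. Distinct internal nodes have distinct cuts.

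**Lemma 8.** *Algorithm 1 returns prices with $0<c(t)\le\alpha|t|$. For every tokenization $\mathbf s$ of $\sigma$,*
$$
\mathrm{price}(\mathbf s)=\alpha\sum_{i=0}^{|\sigma|-1}\gamma^i-\sum_{\text{internal nodes }v}w_{\mathrm{index}(v)}\,\gamma^{\mathrm{cut}(v)}. \tag{1}
$$

*Proof.* For a single token, use induction on its index. The tree of $t_k$ consists of the tree of $x_k$, the tree of $y_k$ shifted by $|x_k|$, and a root with cut $|x_k|$. This matches the recursion in Algorithm 1. Multiplying by $\gamma^{p_i}$ and summing over the tokens of $\mathbf s$ gives Eq. (1). The bounds on $c(t)$ hold because the cuts of $t$ are distinct elements of $\{1,\dots,|t|-1\}$ and $0<w_k<\alpha$. ∎

### A.2 Non-canonical sequences have a defect

Let $\mathbf s^{(m)}=\mathbf s$, and obtain $\mathbf s^{(k-1)}$ from $\mathbf s^{(k)}$ by splitting every $t_k$. A *defect at level $k$* is a pair of adjacent tokens of $\mathbf s^{(k)}$ of one of two kinds:

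- a *missed merge*, $x_k\mid y_k$;
- a *late merge*, $x_k\mid t_k$, where rule $k$ is a self-merge.

**Lemma 9.** *Let $\mathbf s$ be a tokenization of $\sigma$.*

1. *$\mathbf s$ is canonical if and only if it has no defect.*
2. *If $\sigma$ is tie-free and $\mathbf s$ is non-canonical, then $\mathbf s$ has a missed merge.*
3. *If $\mathbf s$ has at least two tokens, it is canonical if and only if all its adjacent pairs are.*

*Proof.* Let $\mathbf e_k$ be the encoder's sequence after $k$ passes on $\sigma$.

Suppose $\mathbf s$ is canonical. Splitting every $t_k$ undoes pass $k$, so $\mathbf s^{(k)}=\mathbf e_k$ for all $k$. A defect of either kind would be a token $x_k$ that pass $k$ left unmerged although it was followed by $y_k$ in $\mathbf e_{k-1}$. The left-to-right scan never does this.

Suppose $\mathbf s$ is non-canonical, and take the smallest $k$ with $\mathbf s^{(k)}\ne\mathbf e_k$. Then $k\ge1$, and both sequences arise from $\mathbf e_{k-1}$ by merging disjoint occurrences of $x_k\mid y_k$. Let $G$ be the set of occurrences merged in $\mathbf e_k$, and $H$ the set merged in $\mathbf s^{(k)}$. Let $o$ be the leftmost occurrence that lies in exactly one of the two sets.

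If there is an occurrence starting one token before $o$, it lies in both sets or in neither. Since it overlaps $o$, it lies in neither. Hence the scan reaches $o$ and merges it. So $o\in G\setminus H$, and the first token of $o$ is unmerged in $\mathbf s^{(k)}$.

If the second token of $o$ is also unmerged in $\mathbf s^{(k)}$, we have a missed merge. Otherwise, it begins an occurrence in $H$. Then $x_k=y_k$, we have a late merge, and $\mathbf e_{k-1}$ contains $x_k\mid x_k\mid x_k$, so $\sigma$ is not tie-free. This proves the first two claims.

The third claim follows from the first, because each defect lies within one token of $\mathbf s$ or within two adjacent ones. ∎

### A.3 Removing a defect lowers the price

Let $R(\sigma)$ be the set of indices $j$ such that $t_j$ is a substring of $\sigma$, and let
$$
S_k=\sum_{j\in R(\sigma),\ j>k}w_j .
$$

**Lemma 10.** *Suppose a tokenization $\mathbf s$ of $\sigma$ has a defect at level $k$. Let $\theta=1$ for a missed merge and $\theta=1-\gamma$ for a late merge. Then $k\in R(\sigma)$. If $\theta w_k>2\gamma^{-L}S_k$, then $\sigma$ has a tokenization strictly cheaper than $\mathbf s$.*

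*Proof.* Let $u$ be the left node of the defect. For a missed merge, let $v$ be its right node. For a late merge, let $v$ be the left child of its right node. In both cases, $u$ and $v$ are labeled $x_k$ and $y_k$ and span adjacent substrings, so $k\in R(\sigma)$. Let $p$ be the number of characters to the left of $v$.

Delete all proper ancestors of $u$ and of $v$. Every remaining node keeps its entire subtree, and $u$ and $v$ become adjacent roots. Join them under a new node $t_k$, whose cut is $p$. The result is the forest of a tokenization $\mathbf s'$ of $\sigma$.

The deleted nodes lie on two upward paths, and all proper ancestors of nodes of $\mathbf s^{(k)}$ have index greater than $k$. The deleted nodes therefore consist of:

- at most two nodes of each index $j>k$ with $j\in R(\sigma)$. Each spans at most $L$ characters and contains $u$ or $v$, so its cut is at least $p-L$;
- for a late merge only, one node of index $k$, whose cut is $p+|x_k|\ge p+1$.

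By Eq. (1) and $\gamma\le1$,
$$
\mathrm{price}(\mathbf s)-\mathrm{price}(\mathbf s')\ge\gamma^p\left(\theta w_k-2\gamma^{-L}S_k\right)>0 .\qquad∎
$$

### A.4 Completing the proofs

Every string has finitely many tokenizations, so a cheapest one exists. To show that a list supports a string, it thus suffices to show that no non-canonical tokenization is cheapest.

*Proof of Theorem 1.* We have $2S_k\le2\sum_{j>k}3^{m-j}=w_k-1$. By Lemma 10, a cheapest tokenization $\mathbf s$ has no missed merge. If $\sigma$ is tie-free, Lemma 9(2) shows that $\mathbf s$ is canonical.

For arbitrary $\sigma$, each $\mathbf s^{(k)}$ arises from $\mathbf s^{(k-1)}$ by applications of rule $k$ and contains no further occurrence of that rule. This is the last claim of the theorem. ∎

*Proof of Theorem 2.* If there is no useful self-merge, every string is tie-free and Theorem 1 applies.

Conversely, let rule $k$ be a useful self-merge, and write $x=x_k$. Then $x\mid x$ occurs in a canonical sequence of the tokenizer formed by the first $k-1$ rules. By Lemma 9(3), any sequence of copies of $x$ of length at least two is canonical for that tokenizer.

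Take a prime $q>L$ and encode the string $x^q$ with all $m$ rules. Pass $k$ starts from $q$ copies of $x$ and merges the first two. So every final token has the form $x^j$ with $j\le L$, and the first has $j\ge2$. These exponents sum to the prime $q>L$, so they are not all equal. Swapping two tokens with different exponents gives another tokenization of $x^q$, which has the same undiscounted price under every list. ∎

*Proof of Theorem 4.* We have $S_k<w_k/(B-1)$, and therefore $2\gamma^{-L}S_k<(1-\gamma)w_k$. By Lemma 10, a cheapest tokenization has no defect of either kind. By Lemma 9(1), it is canonical. ∎

## B Proof of Theorem 3

### B.1 The upper bound

Let $\delta=\varepsilon/(nL)$, $\lambda=\lceil\log_2m\rceil$, $d=\lfloor\delta\lambda\rfloor$ and $K=2^{\lambda-d}$. Then $K\le2(2m)^{1-\delta}\le4m^{1-\delta}$.

Choose a uniformly random set $D$ of $d$ out of $\lambda$ bit positions. Let $h(k)\in\{0,\dots,K-1\}$ be the number obtained by writing $k-1$ with $\lambda$ bits and deleting the positions in $D$. Run Algorithm 1 with $\gamma=1$, $\alpha=3^K$ and $w_k=3^{K-1-h(k)}$. By Lemma 8, the prices are positive integers no larger than $L\,3^K$. The list is therefore $b$-bit for
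$$
b=\lceil K\log_23+\log_2L\rceil\le8m^{1-\delta}+\log_2L .
$$

Fix a tie-free string $\sigma$ of at most $n$ characters, so that $|R(\sigma)|\le nL$. Let $j<j'$ be consecutive elements of $R(\sigma)$. We have $h(j)<h(j')$ unless $D$ contains the most significant position at which $j-1$ and $j'-1$ differ, which has probability $d/\lambda\le\delta$. By a union bound, $h$ is strictly increasing on $R(\sigma)$ with probability at least $1-\varepsilon$.

When this happens, $2S_k<w_k$ for all $k\in R(\sigma)$, and the list supports $\sigma$ by Lemmas 9(2) and 10. Averaging over $\sigma$, some fixed $D$ succeeds with probability at least $1-\varepsilon$. ∎

### B.2 A nearly decreasing function takes many values

**Lemma 11.** *Let $f:\{1,\dots,N\}\to\mathbb R$. Call a pair $i<j$ bad if $f(i)\le f(j)$, and let $W$ be the sum of $1/(j-i)$ over all bad pairs. Then $f$ takes at least $Ne^{-2W/N}$ distinct values.*

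*Proof.* Draw $U_1,\dots,U_N$ independently and uniformly from $[0,1]$. Say that $j\ne i$ *covers* $i$ if $U_j$ is the smallest value among the indices from $i$ to $j$ inclusive. Call $i$ *clean* if it forms a bad pair with no index that covers it.

Let $i<i'$ be clean, and let $j$ minimize $U_j$ over $i\le j\le i'$. If $j$ is an endpoint, it covers the other endpoint, so $f(i)>f(i')$. Otherwise it covers both, so $f(i)>f(j)>f(i')$. Hence, clean indices have distinct values.

Fix $i$. Let $A_+$ be the event that no $j>i$ forming a bad pair with $i$ covers $i$, and define $A_-$ likewise for $j<i$. The index $i+\ell$ covers $i$ exactly when $U_{i+\ell}$ is a record minimum of $U_i,U_{i+1},\dots$. These events are independent, with probabilities $1/(\ell+1)$ (Rényi, 1962). Therefore
$$
P(A_+)=\prod_{\ell:\ (i,i+\ell)\text{ bad}}\frac{\ell}{\ell+1}\ \ge\ \exp\Big(-\sum_{\ell:\ (i,i+\ell)\text{ bad}}\frac1\ell\Big),
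$$
and the symmetric bound holds for $A_-$.

Given $U_i$, the events $A_+$ and $A_-$ are independent. Both conditional probabilities are non-increasing in $U_i$, since raising $U_i$ can only add indices that cover $i$. Two non-increasing functions of one random variable have non-negative covariance. Thus
$$
P(i\text{ is clean})\ge P(A_+)P(A_-)\ge e^{-W_i},
$$
where $W_i$ is the sum of $1/|j-i|$ over all $j$ forming a bad pair with $i$. Since $\sum_iW_i=2W$, Jensen's inequality shows that the expected number of clean indices is at least $Ne^{-2W/N}$. ∎

### B.3 The lower bound

Let $N=m/2$ and $\Sigma=\{z,a_1,\dots,a_N\}$. Take the rules
$$
z\mid a_1,\quad a_1\mid z,\quad z\mid a_2,\quad a_2\mid z,\quad\dots,\quad z\mid a_N,\quad a_N\mid z
$$
in this order. BPE training learns exactly these rules from a corpus that contains the two-character string $t_k$ exactly $m-k+1$ times, for each $k$.

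For $i<j$, let $\tau_{ij}$ be the nine-character concatenation of the pieces $a_iza_iz$, $za_j$ and $a_iza_j$, in this order. Draw $q=\lfloor n/9\rfloor\ge n/17$ independent pairs, where $(i,j)$ has probability $1/(Z(j-i))$ and
$$
Z=\sum_{i<j}\frac1{j-i}=N\sum_{\ell=2}^N\frac1\ell\le N\ln N .
$$
Let $\sigma$ be the concatenation of the corresponding strings $\tau_{ij}$. The two characters at any junction of pieces are $zz$ or of the form $a_ja_{i'}$. No token crosses a junction, so each piece is encoded separately.

Fix a $b$-bit list $c$, and define the saving $g(uv)=c(u)+c(v)-c(uv)$ of a two-character token. It is an integer smaller than $2^{b+1}$. Suppose $c$ supports $\sigma$ and the pair $(i,j)$ was drawn. Changing the tokenization of one piece at a time gives three inequalities:

- the canonical $a_i\mid za_i\mid z$ is cheaper than $a_iz\mid a_iz$, so $g(za_i)>2g(a_iz)$;
- the canonical $a_iz\mid a_j$ is cheaper than $a_i\mid za_j$, so $g(a_iz)>g(za_j)$;
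- the canonical $za_j$ is cheaper than $z\mid a_j$, so $g(za_j)\ge1$.

Let $f(i)=\lfloor\log_2g(za_i)\rfloor$ if $g(za_i)\ge1$, and $f(i)=-1$ otherwise. Then $f$ takes at most $b+2$ values, and the three inequalities imply $f(i)>f(j)$. So $c$ can support $\sigma$ only if none of the drawn pairs is bad for $f$.

A drawn pair is bad with probability $\eta=W/Z$, with $W$ as in Lemma 11. Therefore $1-\varepsilon\le(1-\eta)^q\le e^{-\eta q}$. Since $-\ln(1-\varepsilon)\le2\varepsilon\ln2$ on $[0,1/2]$, we obtain $2\eta\le(68\ln2)\,\varepsilon/n\le48\varepsilon/n$. Lemma 11 now gives
$$
b+2\ \ge\ Ne^{-2\eta Z/N}\ \ge\ N^{1-2\eta}\ \ge\ N^{1-48\varepsilon/n}.\qquad∎
$$

*Remark.* The large alphabet can be traded for longer tokens. Replace each character by `#` followed by its own binary word of length $\lceil\log_2(N+1)\rceil$, and prepend the $O(N)$ rules that assemble these words from left to right. The three inequalities are unchanged. The same bound on $b$ thus holds over three characters, with $O(m)$ rules and strings longer by a factor $O(\log m)$.

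## C Proof of Theorem 5

Write $\rho=\gamma+\dots+\gamma^{L-1}$.

*(a)* Let $\mathbf s\ne\mathrm{enc}(\sigma)$ be a tokenization of $\sigma$. Let $P$ and $Q$ be the sets of starting positions of the tokens of $\mathrm{enc}(\sigma)$ and of $\mathbf s$, respectively, so that $P\ne Q$.

Each $p\in P\setminus Q$ lies strictly inside a token of $\mathbf s$. That token starts at some $q\in Q$ with $1\le p-q\le L-1$. Moreover, $q\notin P$. Otherwise, the canonical token at $q$, being the longest match, would also contain $p$ strictly inside, contradicting $p\in P$.

It follows that $Q\setminus P$ is non-empty, and that $\sum_{p\in P\setminus Q}\gamma^p\le\rho\sum_{q\in Q\setminus P}\gamma^q$. For $c\equiv1$, we conclude that
$$
\mathrm{price}(\mathbf s)-\mathrm{price}(\mathrm{enc}(\sigma))\ge(1-\rho)\sum_{q\in Q\setminus P}\gamma^q>0 .
$$

*(b)* Take the tokens $\mathtt{ab}^{\ell-1}$ and $\mathtt{ba}^{\ell-1}$ for $1\le\ell\le L$, where the exponent applies to the last letter. Suppose some list supports every string at discount $\gamma$. We show that $\rho<1$.

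The tokenizer is symmetric under exchanging the two letters. Averaging the list with its image under this exchange gives a list that still supports every string, and in which both tokens of length $\ell$ have the same price $c_\ell$.

Let $g_\ell=c_1(1+\gamma+\dots+\gamma^{\ell-1})-c_\ell$, so that $g_1=0$. Among the tokenizations of a string, minimizing the price is the same as maximizing $\sum_i\gamma^{p_i}g_{|s_i|}$. Comparing the token $\mathtt{ab}^{L-1}$ with its single characters gives $g_L>0$.

For $1\le\ell\le L-1$, the canonical tokenization of $\mathtt{ab}^{\ell}\mathtt a^{L-1}$ is $\mathtt{ab}^{\ell}$ followed by single characters. Comparing it with $\mathtt{ab}^{\ell-1}\mid\mathtt{ba}^{L-1}$ gives
$$
g_{\ell+1}>g_\ell+\gamma^\ell g_L .
$$
Summing over $\ell$ yields $g_L>\rho\,g_L$, and hence $\rho<1$. ∎

## D Proofs of Corollary 6 and Proposition 7

*Proof of Corollary 6.* A repair leaves the starting positions of all tokens outside the block unchanged. A block that starts after $p$ characters contributes $\gamma^p$ times its price as a separate sequence. Hence, every repair strictly lowers the total price.

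A canonical sequence is cheapest, so it admits no repair, and all its blocks are canonical. A string has finitely many tokenizations, so every sequence of repairs is finite. For BPE, once all blocks of at most two tokens are canonical, the whole sequence is canonical by Lemma 9(3). ∎

*Proof of Proposition 7.* Take the characters `a`, `b`, `c`, `d`, `e` and the further tokens `ab`, `bc`, `cd`, `de`, `bcd`, `abcde`.

The encoder first splits its input between any two adjacent characters that do not form a substring of `abcde`. Each resulting piece is a substring of `abcde`. A piece that is a token is encoded as that token. The four other possible pieces are encoded as `a|bc`, `c|de`, `ab|cd` and `bcd|e`.

A block of a canonical sequence meets each piece in nothing, in a single token, or in the whole piece. So every such block is canonical. Yet each step of the following cycle is a repair of an adjacent pair:

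`a|bc|de` → `a|bcd|e` → `ab|cd|e` → `ab|c|de` → `a|bc|de`.

By Corollary 6, no price list supports all strings at any discount. ∎
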